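# A Short Proof and a Correction of the Regret Bound for Counterfactual Bandits with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CBDF (Zhang et al., SIGIR 2021) is a batched bandit that re-weights delayed conversions before updating its policy. Its main theorem bounds the regret over $T$ steps by $2\mu\sqrt{10M}\ln(T+1)(\sqrt{dT}+dB)$, for $M$ actions, dimension $d$, batch size $B$ and confidence radius $\mu$. Existing proofs of such bounds track eigenvalues, treat exceptional steps separately, or compare the learner with one that updates at every step. In this paper, we use one determinant inequality and one quadratic inequality to prove the bound
$$2\mu\sqrt{MdT\ln(T+1)}+MdB\ln(T+1)$$
for the same algorithm, radius and failure probability. It implies the published inequality, with its constants, for every $M\le\max\{1000,40\mu^2\}$, and for every $M$ when $B\le\mu\sqrt{10T/(Md)}$. No proof can cover all parameters, because **the theorem as printed is false**. We give a noiseless counterexample showing that its batch term $\sqrt M\,dB$ must be replaced by $MdB$.

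## CCS CONCEPTS

• **Information systems → Recommender systems**; • **Theory of computation → Regret bounds**.

## KEYWORDS

batched bandit; delayed feedback; elliptical potential

## 1 INTRODUCTION

A streaming recommender serves many users between two model updates, and some of their responses arrive too late to be recorded. A coupon may be clicked today and redeemed next week, for example, while the model is retrained tonight. The CBDF algorithm of Zhang et al. [14] compensates by increasing the weight of the conversions that it does observe. It then feeds these modified rewards to a batched upper confidence bound (UCB) policy.

The main guarantee for CBDF is a sublinear regret bound [14, Theorem 5.1]. The difficulty in proving it is that the confidence widths stay fixed for a whole episode, whereas the usual potential argument updates them after every step. The proof in [14] establishes the confidence intervals and leaves this difficulty to a lemma of Han et al. [6].

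In this paper, we give a complete proof that handles the fixed widths in a few lines. The regret of an episode is bounded in terms of itself and the growth of a determinant. Summing over episodes gives a quadratic inequality for the total regret. Apart from elementary linear algebra, the only outside result needed is Hoeffding's inequality.

The proof also reveals an error in the published dependence on the number of actions. We prove the corrected theorem for all parameters and show that the correction is necessary. Up to a logarithmic gap, we also determine the parameters for which the printed inequality is true.

## 2 RELATED WORK

**Linear Contextual Bandits** are usually analyzed through confidence intervals and a log-determinant potential [1, 3, 5]. Our confidence step is the argument of Chu et al. [5], which [14] also follows. The upper bound on the determinant is standard [1]. The lower bound for a whole batch comes from the analysis of combinatorial bandits by Qin et al. [10], as corrected by Oetomo et al. [9]. We reprove all three. Solving a quadratic inequality for the regret is also a known device, used for logistic bandits by Abeille et al. [2].

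**Bandits with Batched or Delayed Updates** are known to pay only an additive price for late information. Han et al. [6], in the version cited by [14], follow individual eigenvalues using a perturbation lemma of Auer [3]. Wang et al. [13] and Chan et al. [4] count the episodes in which the Gram matrix grows sharply, and use a sequential potential for the others. Takemura et al. [12] split the steps according to whether the width exceeds $1/\sqrt B$, and bound the two classes separately. Howson et al. [8] write the outdated inverse Gram matrix as the current one plus a correction, and prove a second potential lemma for the correction. Takeno and Iwazaki [11] recently removed the multiplicative batch factor for Gaussian process bandits without an initial exploration phase.

The closest upper bounds to ours are those of [8, 12], and the order of our bound is not new. Our contributions are the shorter argument and the correction to [14]. The counterexample borrows the idea of revealing orthogonal directions one at a time from the lower bounds in [6, 12].

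## 3 BATCHED BANDIT WITH MODIFIED REWARDS

### 3.1 Problem Formulation

**Episodes.** There are $M$ actions and $N$ episodes of $B$ steps each, so $T=NB$. They are preceded by an episode $0$ of uniformly random actions, which does not count toward the regret. At step $b$ of episode $n$, the agent sees a context $S_{n,b}\in\mathbb R^d$ and takes an action $A_{n,b}\in[M]:=\{1,\dots,M\}$. The contexts form an arbitrary fixed sequence.

**Rewards.** The binary variables $C$, $V$ and $Y\le V$ indicate a click, an eventual conversion, and a conversion observed in time. For a fixed $\lambda\in[0,1)$, the true and modified rewards are
$$R^{\rm true}=\lambda C+(1-\lambda)V,\qquad R^{\rm mod}=\lambda C+(1-\lambda)wY,\qquad w=\frac{\Pr\{V=1\mid S,A\}}{\Pr\{Y=1\mid S,A\}}.$$
If conversions never occur, the value of $w$ has no effect and we take $w=1$.

**Policy.** Let the rows of $X_A^n$ be the contexts at which action $A$ was taken before episode $n$, and let $y_A^n$ list the corresponding modified rewards. The Gram matrix, ridge estimate and width are
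$$\Phi_A^n=I_d+(X_A^n)^\top X_A^n,\qquad \theta_A^n=(\Phi_A^n)^{-1}(X_A^n)^\top y_A^n,\qquad \sigma_A^n(S)=\sqrt{S^\top(\Phi_A^n)^{-1}S}.$$
The policy of episode $n$ maps each context $S$ to an action that maximizes the *index*
$$\langle\theta_A^n,S\rangle+\mu\,\sigma_A^n(S),\qquad\text{where } \mu=1+\sqrt{2w_{\max}^2\ln(2MB/\delta)},\quad \delta\in(0,1).$$

**Assumptions.** We keep the model of [14].

- **(A1)** $\mathbb E[R^{\rm true}\mid S,A]=\langle\theta_A^*,S\rangle$, where $\|\theta_A^*\|<1$.
- **(A2)** The weights are the exact ratios above, and $w\le w_{\max}$.
- **(A3)** For each $n\in[N]$, given the actions of episodes $0,\dots,n-1$, the modified rewards of those episodes are independent. Each has the distribution determined by its own context and action.

Assumption (A3) is the conditional independence assumption, in the form used in [5] and [14, Appendix A.2].

**Regret.** The regret of [14] and the regret of episode $n$ are
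$$\mathcal R=\max_{A}\sum_{n=1}^N\sum_{b=1}^B\langle\theta_A^*-\theta^*_{A_{n,b}},S_{n,b}\rangle,\qquad r_n=\sum_{b=1}^B\max_A\,\langle\theta_A^*-\theta^*_{A_{n,b}},S_{n,b}\rangle .$$
Our upper bounds hold for the larger quantity $\overline{\mathcal R}=\sum_n r_n\ge\mathcal R$. True rewards lie in $[0,1]$, so
$$0\le r_n\le B. \tag{1}$$

### 3.2 Problem Analysis

Write $\Lambda=\ln(T+1)$. Theorem 5.1 of [14] asserts that, if also $M=O(\mathrm{poly}(d))$ and $T\ge d^2$, then with probability at least $1-N\delta$,
$$\mathcal R\le P:=2\mu\sqrt{10M}\,\Lambda\,\bigl(\sqrt{dT}+dB\bigr). \tag{2}$$
The normalization $\|S_{n,b}\|\le1$ is implicit there, since the lemma quoted from [6] requires it.

That lemma concerns one Gram matrix that receives every observation. CBDF keeps $M$ separate matrices, which together form a matrix of order $Md$. In that dimension the lemma gives
$$P':=2\mu\sqrt{10M}\,\Lambda\,\bigl(\sqrt{dT}+\sqrt M\,dB\bigr)$$
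in place of $P$. The next section improves on $P'$ without using the lemma. Section 5 shows that the extra factor $\sqrt M$ is necessary.

## 4 REGRET BOUND BY A QUADRATIC INEQUALITY

### 4.1 Proof Overview

Let $q_n$ be the sum of the squared widths of the actions chosen in episode $n$. Valid confidence intervals give $r_n^2\le4\mu^2Bq_n$, while the determinant controls only $\sum_n\ln(1+q_n)$. The obstacle is that $q_n$ can be much larger than $\ln(1+q_n)$.

We overcome it by adding $q_nr_n^2$ to both sides and dividing by $1+q_n$. This replaces $q_n$ by $q_n/(1+q_n)$, which never exceeds $\ln(1+q_n)$. The cost is a term $r_n^2\le Br_n$ on the right, and this term becomes the additive price of batching.

### 4.2 Main Result

**Theorem 4.1 (Regret Bound of CBDF).** *Assume (A1)–(A3), and let*
$$L=Md\,\ln\Bigl(1+\frac1{Md}\sum_{n=1}^N\sum_{b=1}^B\|S_{n,b}\|^2\Bigr).$$
*With probability at least $1-N\delta$,*
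$$\overline{\mathcal R}\le2\mu\sqrt{TL}+BL. \tag{3}$$
*In particular, if all $\|S_{n,b}\|\le1$, then on the same event*
$$\overline{\mathcal R}\le2\mu\sqrt{MdT\Lambda}+MdB\Lambda\le P'. \tag{4}$$

Appendix A.1 contains the whole proof.

**Remark 1.** The conditions $M=O(\mathrm{poly}(d))$ and $T\ge d^2$ are not needed. The leading term of (4) is smaller than that of (2) by a factor $\sqrt{10\Lambda}$, and the batch term does not involve $\mu$. For fixed $M$, the choice $B=O(\sqrt{T/d})$ gives regret $\widetilde O(\sqrt{dT})$, so that conclusion of [14] stands.

### 4.3 Recovering the Published Inequality

Let $G=\min\{T,MdB\}$.

**Corollary 4.2 (The Published Bound).** *Assume (A1)–(A3) and $\|S_{n,b}\|\le1$. Then (2) holds with probability at least $1-N\delta$, even for $\overline{\mathcal R}$, under any one of these conditions:*

*(a) $M\le\max\{1000,40\mu^2\}$;*

*(b) $B\le\mu\sqrt{10T/(Md)}$;*

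*(c) $P\ge2\Lambda G$.*

The proof, in Appendix A.2, is a numerical comparison of (4) with (2). For scale, the experiments of [14] use 5 or 15 actions.

## 5 DISCUSSIONS

**Necessity of the correction.** When a new context appears, CBDF can spend a full episode trying each action on it. This can be repeated in almost every coordinate direction.

**Theorem 5.1 (Lower Bound for CBDF).** *Let $M,d,N\ge2$, $B\ge15$, $w_{\max}\ge1$ and $\lambda=1/2$. There is an instance satisfying (A1)–(A3), with all $\|S_{n,b}\|\le1$, on which CBDF has $\mathcal R\ge G/12$ with probability one.*

The proof is in Appendix A.3.

**Remark 2.** Take $M=B=d$, $N=d^2$, $w_{\max}=1$ and $\delta=1/(2N)$. All hypotheses of [14, Theorem 5.1] hold, and $B=\sqrt{T/d}$ has the order recommended there. That theorem claims $\mathcal R=O(d^{5/2}\ln^{3/2}d)$ with probability at least $1/2$. In fact $\mathcal R\ge d^3/12$ with probability one, so the claim fails for all large $d$. Appendix A.4 shows that neither assuming i.i.d. contexts nor randomizing the tie-breaking repairs it.

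Thus, for the parameters of Theorem 5.1, inequality (2) is true when $P\ge2\Lambda G$ and fails on some instance when $P<G/12$. Outside cases (a) and (b), we do not decide it between these thresholds. Theorem 4.1 holds throughout.

**Comparison with earlier proofs.** The proof of Theorem 4.1 treats all episodes alike. It needs no eigenvalue perturbation lemma [6], no threshold or count of exceptional steps [4, 12, 13], and no auxiliary matrices updated within an episode [4, 8, 13]. It does not invoke the sequential elliptical potential lemma either. The two inequalities (9) and (10) below replace these tools.

**Scope of the assumptions.** Assumptions (A2) and (A3) are idealizations inherited from [14]. In practice the weights are estimated, and adaptive sampling need not satisfy (A3). We use them only to prove the confidence bound (5). The rest of the proof is deterministic and applies to any radius $\mu$ for which (5) holds.

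## 6 CONCLUSION

The regret of CBDF satisfies a quadratic inequality whose solution gives both the statistical term and the cost of batching. The resulting bound implies the published one for moderate numbers of actions or moderate batch sizes. In general, the cost of batching is linear in the number of actions, and our bound on it is tight up to a logarithmic factor.

## A PROOF OF THEOREMS

### A.1 Proof of Theorem 4.1

We use Hoeffding's inequality [7] in the following form. If a random vector $y$ has independent coordinates in $[0,c]$, then for every fixed vector $a$ and every $\nu>0$,
$$\Pr\{|\langle a,y-\mathbb Ey\rangle|>\nu\|a\|\}\le2e^{-2\nu^2/c^2}.$$

**Step 1: confidence intervals.** We show that, with probability at least $1-N\delta$,
$$|\langle\theta_A^n-\theta_A^*,S_{n,b}\rangle|\le\mu\,\sigma_A^n(S_{n,b})\qquad\text{for all }n\in[N],\ b\in[B],\ A\in[M]. \tag{5}$$

Fix $n,b,A$, drop these indices, and condition on the actions taken before episode $n$. The definition of $w$ gives $w\ge1$ and $\mathbb E[wY\mid S,A]=\mathbb E[V\mid S,A]$. By (A1)–(A3), the vector $y$ therefore has independent coordinates in $[0,w_{\max}]$ and mean $X\theta^*$. With $z=\Phi^{-1}S$,
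$$\langle\theta-\theta^*,S\rangle=\langle Xz,\,y-X\theta^*\rangle-\langle z,\theta^*\rangle,\qquad \sigma^2=z^\top\Phi z=\|Xz\|^2+\|z\|^2. \tag{6}$$
Hence $|\langle z,\theta^*\rangle|\le\sigma$. By Hoeffding's inequality, $|\langle Xz,y-X\theta^*\rangle|$ exceeds $(\mu-1)\sigma$ with probability at most $2\bigl(\delta/(2MB)\bigr)^4\le\delta/(MB)$. A union bound over the $NBM$ triples proves (5).

**Step 2: the determinant.** Let $\Psi\succ0$ and $H\succeq0$ be matrices of order $k$, and put $q=\operatorname{tr}(\Psi^{-1}H)$. Then
$$1+q\le\frac{\det(\Psi+H)}{\det\Psi}\le\Bigl(1+\frac qk\Bigr)^k. \tag{7}$$
Indeed, the ratio is $\prod_i(1+h_i)$, where the eigenvalues $h_i\ge0$ of $\Psi^{-1/2}H\Psi^{-1/2}$ sum to $q$. Expanding the product gives the left inequality, and the AM–GM inequality gives the right one.

Let $\Psi_n=\operatorname{diag}(\Phi_1^n,\dots,\Phi_M^n)\succeq I_{Md}$ for $1\le n\le N+1$, and let
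$$q_n=\sum_{b=1}^B\sigma^n_{A_{n,b}}(S_{n,b})^2=\operatorname{tr}\bigl(\Psi_n^{-1}(\Psi_{n+1}-\Psi_n)\bigr).$$
Apply the left side of (7) to each episode and the right side to the whole horizon. Since $\operatorname{tr}\bigl(\Psi_1^{-1}(\Psi_{N+1}-\Psi_1)\bigr)\le\sum_{n=1}^N\sum_b\|S_{n,b}\|^2$, we get
$$\sum_{n=1}^N\ln(1+q_n)\le\ln\frac{\det\Psi_{N+1}}{\det\Psi_1}\le L. \tag{8}$$

**Step 3: the quadratic inequality.** Suppose (5) holds. At each step, the best mean reward is at most the largest index. That index is at most the mean reward of the chosen action plus $2\mu$ times its width. Summing over an episode and applying Cauchy–Schwarz gives $r_n^2\le4\mu^2Bq_n$.

Add $q_nr_n^2$ to both sides and divide by $1+q_n$. By $q/(1+q)\le\ln(1+q)$ and (1),
$$r_n^2\le\frac{q_n}{1+q_n}\bigl(4\mu^2B+r_n^2\bigr)\le\ln(1+q_n)\,\bigl(4\mu^2B+Br_n\bigr). \tag{9}$$
Take square roots, sum over $n$, and apply Cauchy–Schwarz and (8):
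$$\overline{\mathcal R}^{\,2}\le L\,\bigl(4\mu^2T+B\,\overline{\mathcal R}\bigr). \tag{10}$$
For nonnegative numbers, $x^2\le a^2+cx$ implies $x\le a+c$. This proves (3).

If all $\|S_{n,b}\|\le1$, then $L\le Md\Lambda$, which gives the first inequality in (4). The second follows from $10\Lambda\ge1$ and $\mu\ge1$. □

### A.2 Proof of Corollary 4.2

We work on the event of Theorem 4.1. Write $P=P_1+P_2$, where
$$P_1=2\mu\Lambda\sqrt{10MdT},\qquad P_2=2\mu\Lambda\sqrt{10M}\,dB.$$
Since $10\Lambda\ge10\ln2>4$, inequality (4) gives $\overline{\mathcal R}\le P_1/2+MdB\Lambda$. Also $\overline{\mathcal R}\le T$ by (1).

(a) If $M\le40\mu^2$, then $MdB\Lambda\le P_2$, which suffices. Now let $M\le1000$. We may assume $N\delta<1$, since otherwise there is nothing to prove. We may also assume $T\ge2$, since $P\ge1$. Then $2MB/\delta>2MT\ge4M$, so
$$40\mu^2\ge f(M):=40\bigl(1+\sqrt{2\ln(4M)}\bigr)^2.$$
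Expanding the square shows that $f$ is concave on $[1,\infty)$. We have $f(1)>1$, and $f(1000)>1000$ because $\ln4000>8$. Hence $M\le f(M)\le40\mu^2$, and the first case applies.

(b) The condition says exactly that $MdB\Lambda\le P_1/2$.

(c) If $G=T$, then $\overline{\mathcal R}\le T\le2\Lambda G\le P$. Otherwise $MdB\Lambda\le P/2$. □

### A.3 Proof of Theorem 5.1

Let $e_1,\dots,e_d$ be the standard basis, and put $u_j=(e_j+e_d)/\sqrt2$ for $j<d$. Set $\theta_1^*=e_d/\sqrt2$ and $\theta_A^*=0$ for $A\ne1$. No user converts. A user clicks exactly when the action is $1$ and the context is one of the $u_j$.

On the contexts $u_j$, and on all contexts orthogonal to $e_d$, both rewards then equal $\langle\theta_A^*,S\rangle\in\{0,1/2\}$ deterministically. Thus (A1)–(A3) hold.

Let $K=\min\{N,M(d-1)\}\ge2$. Use the context $u_{\lceil n/M\rceil}$ throughout episode $n$ for $1\le n\le K$. Use the context $0$ in all other episodes, including episode $0$. The policy plays a single action in each of the episodes $1,\dots,K$. Call the at most $M$ episodes with context $u_j$ *phase $j$*.

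We need two facts about the index at $u_j$. Note that $\mu\ge1+\sqrt{2\ln2}>2$.

1. *An action $A\ne1$ that has never been played at $u_j$ has index at least $\mu/\sqrt2$.* Its estimate is zero. Its past contexts are orthogonal to $e_j$, so $\Phi^{-1}e_j=e_j$ and $\sigma^2=(1+e_d^\top\Phi^{-1}e_d)/2\ge1/2$.

2. *An action that has been played at $u_j$ for a full episode has index less than $\mu/\sqrt2$.* Here $\Phi\succeq I+Bu_ju_j^\top$, so $\sigma\le(1+B)^{-1/2}\le1/4$. There is no noise, so (6) bounds the estimated reward by $1/2+\sigma$. The index is therefore at most $3/4+\mu/4<\mu/\sqrt2$.

Suppose action $1$ has already been played in phase $j$. At the start of any later episode of that phase, fewer than $M$ actions have been played at $u_j$. Fact 1 applies to some action $A\ne1$ and Fact 2 applies to action $1$, so action $1$ is not chosen again in the phase.

Action $1$ is therefore played in at most $\lceil K/M\rceil\le\lceil K/2\rceil$ of the $K$ episodes. Each of the others loses $B/2$ against it. Since $d-1\ge d/2$,
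$$\mathcal R\ge\frac B2\Bigl\lfloor\frac K2\Bigr\rfloor\ge\frac{BK}6\ge\frac G{12}.\qquad\square$$

### A.4 Proof of the Variants in Remark 2

Keep the rewards of Appendix A.3, and let $d\ge2$, $w_{\max}=1$ and $\delta=1/(2N)$. In both variants below, $P=O(d^7\ln^{3/2}d)$ while $\mathcal R=\Omega(d^8)$ with probability one.

**I.i.d. contexts.** Let $B=N=d^4$ and $M=3d^4$. Let every context, including those of episode $0$, equal $u_1$. At most $B+N\le M-2$ actions are ever played, so Fact 1 always applies to some action. By Fact 2, action $1$ is chosen in at most one of the episodes $1,\dots,N$. Hence $\mathcal R\ge(N-1)B/2$.

**Arbitrary tie-breaking at each step.** Let $M=B=d^4$ and $N=2M$. Use the context $0$ in episode $0$, the contexts $2^{-t/2}e_1$ for $t=1,\dots,MB$ in the next $M$ episodes, and $u_1$ afterwards.

Through episode $M$, all rewards vanish and $\Phi_A=I+s_Ae_1e_1^\top$, where $s_A$ is the sum of $2^{-t}$ over the recorded steps $t$ at which $A$ was played. The policy chooses actions with the least $s_A$, so each of these episodes uses an action with $s_A=0$ while one remains. After episode $M$, the $s_A$ are sums of $2^{-t}$ over disjoint nonempty finite sets. They are therefore distinct.

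An action not yet played at $u_1$ now has index $\mu\sqrt{1/2+1/(2+2s_A)}$ there. These values are distinct and exceed $\mu/\sqrt2$. By Fact 2, each of the last $M$ episodes has a unique maximizer, and each action is chosen in exactly one of them. Hence $\mathcal R=(M-1)B/2$. □
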